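# A SHORT PROOF OF THE PROTO-DERIVATIVE FORMULA FOR POLYHEDRAL COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the composition of a polyhedral convex function with a $\mathcal C^2$ mapping, under the basic constraint qualification. A theorem of Poliquin and Rockafellar states that $f$ is twice epi-differentiable and $\partial f$ is proto-differentiable, and it expresses both derivatives through Lagrange multipliers. This note proves the whole theorem by elementary means. Only the outer limit of the difference quotients of $\partial f$ is calculated. One minimization shows that the inner limit is the same, and the same minimizers deliver the epi-derivatives. No use is made of Attouch's theorem, error bounds, dual linear programs or parabolic arcs.

**Keywords.** Proto-derivatives, epi-derivatives, subgradient mappings, amenable functions, polyhedral functions, proximal points.

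2020 *Mathematics Subject Classification.* Primary 49J52, 49J53; Secondary 90C31

## 1. Introduction

Proto-differentiation, introduced by Rockafellar [1], describes the limit of the graph of a mapping $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ under magnification about one of its points $(x,v)$. A mapping $\Phi$ is the *proto-derivative* $\Gamma'_{x,v}$ if it meets two requirements.

- *Outer limit:* if $t_k\searrow0$, $(\xi_k,z_k)\to(\xi,z)$ and $v+t_kz_k\in\Gamma(x+t_k\xi_k)$, then $z\in\Phi(\xi)$.
- *Inner limit:* if $z\in\Phi(\xi)$, there are $(\xi_t,z_t)\to(\xi,z)$ as $t\searrow0$ with $v+tz_t\in\Gamma(x+t\xi_t)$.

In the sensitivity analysis of optimization problems, $\Gamma$ is usually the subgradient mapping of an objective function that incorporates the constraints. We consider functions $f=g\circ F$, where $F$ is a $\mathcal C^2$ mapping into $\mathbb R^m$ and $g$ is *polyhedral*, meaning proper with a polyhedral convex epigraph. The *basic constraint qualification* at a point $\bar x\in\operatorname{dom}f$ is

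$$y\in N_{\operatorname{dom}g}\big(F(\bar x)\big),\quad \nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0. \tag{1.1}$$

Here $N$ denotes a normal cone and $\nabla F(\bar x)^*$ is the transposed Jacobian. Two models account for much of the interest in this class.

**Example 1.** *Let $f=\max\{f_1,\dots,f_m\}$ with every $f_i$ of class $\mathcal C^2$.*

Take $F=(f_1,\dots,f_m)$ and $g(u)=\max_iu_i$. Since $g$ is finite, (1.1) always holds.

**Example 2.** *Let $f=f_0+\delta_C$, where $\delta_C$ is the indicator of $C=\{x\in X\mid f_i(x)\in I_i,\ i=1,\dots,m\}$, the set $X$ is polyhedral, the $I_i$ are closed intervals, and $f_0,\dots,f_m$ are $\mathcal C^2$.*

Take $F(x)=(f_0(x),\dots,f_m(x),x)$ and $g(u_0,u)=u_0+\delta_{I_1\times\cdots\times I_m\times X}(u)$. Then (1.1) reads

$$y_i\in N_{I_i}\big(f_i(\bar x)\big)\text{ for all }i,\quad -\textstyle\sum_{i=1}^m y_i\nabla f_i(\bar x)\in N_X(\bar x)\quad\Longrightarrow\quad y=0. \tag{1.2}$$

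Poliquin and Rockafellar [2, Theorem 1] gave the first and second epi-derivatives of $g\circ F$, and the proto-derivatives of its subgradient mapping, under (1.1). Their proof rests on two substantial results. One is Rockafellar's second-order chain rule [3]. The other is Poliquin's theorem [4] that the proto-derivative exists and satisfies

$$(\partial f)'_{x,v}=\partial\big(\tfrac12f''_{x,v}\big). \tag{1.3}$$

Rockafellar and Wets [5] and Mohammadi, Mordukhovich and Sarabi [6] likewise pass from epi-derivatives to proto-derivatives. Direct calculations on the graph of $\partial f$ were made by Auslender and Cominetti [7] for the outer limit in Example 1, and in [8]–[11] for indicators of constraint sets.

The proof below derives all the second-order conclusions from the outer limit, which is the easy half. If $\Phi$ is the proposed derivative and $r$ is large, a pair $(\xi,z)$ in its graph is determined by the vector $p=z+r\xi$. Minimization produces pairs $(\xi_t,z_t)$ in the magnified graphs of $\partial f$ with this same value of $p$, and the outer limit leaves them no cluster point other than $(\xi,z)$. Section 3 compares this with the earlier arguments and identifies what is borrowed.

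Our terminology is that of [2] and [5]. At a point $x$ where $f$ is finite, $v\in\hat\partial f(x)$ means that $f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|)$. Consider sequences $v_k\in\hat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. The limits of such $v_k$ form $\partial f(x)$, and the limits of $\lambda_kv_k$ with $\lambda_k\searrow0$ form $\partial^\infty f(x)$. Outside $\operatorname{dom}f$ these sets are empty. When $f$ is lower semicontinuous (lsc) near $x$ and $\partial f(x)\ne\emptyset$, *Clarke regularity* at $x$ amounts to having $\partial f(x)=\hat\partial f(x)$, with $\partial^\infty f(x)$ the recession cone of this set [5, Corollary 8.11].

The *epi-derivatives* $f'_x$ and $f''_{x,v}$ are the epi-limits as $t\searrow0$, required to be proper, of

$$\xi\mapsto\frac{f(x+t\xi)-f(x)}{t}\qquad\text{and}\qquad \xi\mapsto\frac{f(x+t\xi)-f(x)-t\langle v,\xi\rangle}{\frac12t^2}.$$

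To show that a proper function $h$ is the epi-limit of functions $h_t$, it suffices to check two things. First, $\liminf h_{t_k}(\xi_k)\ge h(\xi)$ whenever $t_k\searrow0$ and $\xi_k\to\xi$. Second, each $\xi\in\operatorname{dom}h$ admits $\xi_t\to\xi$ with $h_t(\xi_t)\to h(\xi)$.

## 2. Derivation of the Formulas

The following is Theorem 1 of [2]. We write $y{\cdot}F$ for the function $\langle y,F(\cdot)\rangle$. Besides calculus and compactness, the proof uses only basic convex analysis. In particular, a polyhedral set has finitely many faces, its linear images and normal cones are polyhedral, and a linear function bounded above on it attains a maximum there [12].

**Theorem 1.** *Let $f=g\circ F$ near $\bar x\in\operatorname{dom}f$, with $F$ of class $\mathcal C^2$ and $g$ polyhedral, and assume (1.1). Then at every $x\in\operatorname{dom}f$ close enough to $\bar x$, the function $f$ is Clarke regular and epi-differentiable, with*

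$$\partial f(x)=\nabla F(x)^*\partial g\big(F(x)\big), \tag{2.1}$$

$$f'_x(\xi)=g'_{F(x)}\big(\nabla F(x)\xi\big). \tag{2.2}$$

*For each $v\in\partial f(x)$, the sets*

$$\begin{aligned}Y(x,v)&=\{y\in\partial g(F(x))\mid\nabla F(x)^*y=v\},\\ \Xi(x,v)&=N_{\partial f(x)}(v)=\{\xi\mid f'_x(\xi)=\langle v,\xi\rangle\}=\{\xi\mid f'_x(\xi)\le\langle v,\xi\rangle\}\end{aligned} \tag{2.3}$$

*are a bounded polyhedral set and a polyhedral cone, respectively. The second epi-derivative of $f$ and the proto-derivative of $\partial f$ exist at $x$ for $v$, and*

$$f''_{x,v}(\xi)=\max_{y\in Y(x,v)}\big\langle\xi,\nabla^2(y{\cdot}F)(x)\xi\big\rangle+\delta_{\Xi(x,v)}(\xi), \tag{2.4}$$

$$(\partial f)'_{x,v}(\xi)=\begin{cases}\{\nabla^2(y{\cdot}F)(x)\xi\mid y\in Y_{\max}(x,v,\xi)\}+N_{\Xi(x,v)}(\xi)&\text{if }\xi\in\Xi(x,v),\\ \emptyset&\text{otherwise,}\end{cases} \tag{2.5}$$

*where $Y_{\max}(x,v,\xi)$ is the face of $Y(x,v)$ on which the maximum in (2.4) is attained.*

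**Proof.** Condition (1.1) holds at all points of $\operatorname{dom}f$ in an open neighborhood of $\bar x$. Otherwise, unit vectors violating it at points tending to $\bar x$ would cluster at a vector violating it at $\bar x$. Fix $x\in\operatorname{dom}f$ in this neighborhood, and translate so that $x=0$, $F(0)=0$ and $g(0)=0$. Put

$$A=\nabla F(0),\qquad H_y=\nabla^2(y{\cdot}F)(0),\qquad P=\partial g(0),\qquad K=N_{\operatorname{dom}g}(0).$$

All the assertions are local, so we may discard the affine pieces and linear constraints of $g$ that are inactive at $0$. Then $P=B+K$, where $B$ is the convex hull of the gradients of the remaining pieces, and

$$g(u)=g'_0(u)=\sup_{y\in P}\langle y,u\rangle,\qquad \partial g(u)=\operatorname*{argmax}_{y\in P}\,\langle y,u\rangle. \tag{2.6}$$

By (1.1) and compactness, $|\nabla F(a)^*c|$ is bounded away from zero for unit vectors $c\in K$ and $a$ near $0$. As $B$ is bounded, there is a constant $\kappa$ with

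$$|y|\le\kappa\big(1+|\nabla F(a)^*y|\big)\quad\text{for all }y\in P\text{ and all }a\text{ near }0. \tag{2.7}$$

*Step 1: subgradients.* For $y\in P$ we have $f\ge y{\cdot}F$ near $0$, with equality at $0$. Hence $A^*P\subset\hat\partial f(0)$.

Conversely, let $v\in\hat\partial f(0)$ and $\varepsilon>0$. Choose $\rho>0$ so small that $f(a)-\langle v,a\rangle+\varepsilon|a|>0$ for $0<|a|\le\rho$. Let $(a_k,u_k)$ minimize

$$g(u)-\langle v,a\rangle+\varepsilon|a|+\tfrac k2|F(a)-u|^2\quad\text{over }|a|\le\rho,\ |u|\le1.$$

The minimum is at most $0$, so $F(a_k)-u_k\to0$. Lower semicontinuity and the choice of $\rho$ then force $(a_k,u_k)\to(0,0)$. For large $k$, minimality in $u$ and in $a$ gives

$$y_k:=k\big(F(a_k)-u_k\big)\in\partial g(u_k)\subset P,\qquad |\nabla F(a_k)^*y_k-v|\le\varepsilon.$$

By (2.7) the $y_k$ have a cluster point, so $v$ is within $\varepsilon$ of the closed set $A^*P$. Thus $\hat\partial f(0)=A^*P$.

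The same reasoning applies at every $a\in\operatorname{dom}f$ near $0$ and gives $\hat\partial f(a)=\nabla F(a)^*\partial g(F(a))\subset\nabla F(a)^*P$. Suppose now that $a_k\to0$, $y_k\in P$ and $\lambda_k\nabla F(a_k)^*y_k$ converges, where $\lambda_k\equiv1$ or $\lambda_k\searrow0$. By (2.7), $\lambda_ky_k$ has a cluster point, which lies in $P$ in the first case and in $K$ in the second. Hence $\partial f(0)=A^*P$ and $\partial^\infty f(0)\subset A^*K$. The latter is an equality, as one sees by taking $a_k=0$, and $A^*K$ is the recession cone of $A^*P$. This proves regularity and (2.1) at every point under consideration.

Now fix $v\in A^*P$. The polyhedral set $Y=Y(0,v)$ is nonempty, and it is bounded by (2.7). The cone $\Xi=N_{A^*P}(v)$ is polyhedral, and (2.6) shows that

$$g(A\xi)\ge\langle v,\xi\rangle,\quad\text{with equality exactly when }\xi\in\Xi. \tag{2.8}$$

Denote the right sides of (2.4) and (2.5) by $\varphi(\xi)$ and $\Phi(\xi)$. For each $y\in Y$, (2.6) and Taylor's formula give

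$$\varphi_t(\xi):=\frac{f(t\xi)-t\langle v,\xi\rangle}{\frac12t^2}\ \ge\ \frac{\langle y,F(t\xi)-tA\xi\rangle}{\frac12t^2}=\langle\xi,H_y\xi\rangle+o(1) \tag{2.9}$$

as $t\searrow0$, uniformly for bounded $\xi$. Equality holds when $y\in\partial g(F(t\xi))$.

*Step 2: the outer limit.* Let $t_k\searrow0$, $(\xi_k,z_k)\to(\xi,z)$ and $v+t_kz_k\in\partial f(t_k\xi_k)$. We claim that

$$z\in\Phi(\xi)\qquad\text{and}\qquad\varphi_{t_k}(\xi_k)\to\varphi(\xi). \tag{2.10}$$

The hypothesis passes to subsequences, so it is enough to prove this along some subsequence. By (2.1),

$$v+t_kz_k=\nabla F(t_k\xi_k)^*y_k\quad\text{with}\quad y_k\in\partial g\big(F(t_k\xi_k)\big).$$

By (2.7) we may assume that $y_k\to y$. We may also assume that $\partial g(F(t_k\xi_k))$ is the same face $G$ of $P$ for every $k$. Then $y\in G\cap Y$.

Every point of $G$ maximizes $\langle\cdot,F(t_k\xi_k)/t_k\rangle$ over $P$ for all $k$, and hence maximizes $\langle\cdot,A\xi\rangle$ over $P$. So $v=A^*y$ and $A^*y_k$ both maximize $\langle\cdot,\xi\rangle$ over $A^*P$. This gives $\xi\in\Xi$ and $\langle A^*y_k-v,\xi\rangle=0$. By the definition of $\Xi$, the vector $A^*y_k-v$ is also polar to $\Xi$, so it belongs to the closed cone $N_\Xi(\xi)$. Therefore

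$$z-H_y\xi=\lim_k\Big[z_k-\frac{(\nabla F(t_k\xi_k)-A)^*y_k}{t_k}\Big]=\lim_k\frac{A^*y_k-v}{t_k}\in N_\Xi(\xi).$$

Since $y\in G$, (2.9) holds with equality for $y$ at $(t_k,\xi_k)$, and so $\varphi_{t_k}(\xi_k)\to\langle\xi,H_y\xi\rangle$. Applied to any other $y'\in Y$, (2.9) shows that this limit is at least $\langle\xi,H_{y'}\xi\rangle$. Thus $y\in Y_{\max}(0,v,\xi)$, and (2.10) follows.

*Step 3: the inner limit.* Because $Y$ is bounded, we can fix $r>0$ such that $H_y+rI$ is positive definite for all $y\in Y$. Put $\psi=\frac12\varphi+\frac r2|\cdot|^2$. Then

$$p-r\xi\in\Phi(\xi)\quad\Longrightarrow\quad\xi\text{ is the unique minimizer of }\psi-\langle p,\cdot\rangle. \tag{2.11}$$

Indeed, write $p=(H_y+rI)\xi+w$ with $y\in Y_{\max}(0,v,\xi)$ and $w\in N_\Xi(\xi)$. For $\xi'\in\Xi$ different from $\xi$,

$$\psi(\xi')\ge\tfrac12\langle\xi',(H_y+rI)\xi'\rangle>\psi(\xi)+\langle(H_y+rI)\xi,\xi'-\xi\rangle\ge\psi(\xi)+\langle p,\xi'-\xi\rangle.$$

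Given any $p\in\mathbb R^n$, consider

$$\theta_t=\tfrac12\varphi_t+\tfrac r2|\cdot|^2-\langle p,\cdot\rangle.$$

Take any $y\in Y$, and choose $R$ such that $\frac12\langle\xi',(H_y+rI)\xi'\rangle-\langle p,\xi'\rangle\ge1$ when $|\xi'|=R$. For small $t$, the function $\theta_t$ is lsc on the ball of radius $R$, vanishes at the center, and is positive on the boundary by (2.9). Its minimum over the ball is therefore attained at an interior point $\xi_t$. Thus $t\xi_t$ is a local minimizer of $f+\frac r2|\cdot|^2-\langle v+tp,\cdot\rangle$, so that

$$v+tz_t\in\partial f(t\xi_t)\quad\text{for }z_t:=p-r\xi_t.$$

By Step 2, every cluster point $\xi'$ of the bounded family $\xi_t$ as $t\searrow0$ satisfies $p-r\xi'\in\Phi(\xi')$.

Now let $z\in\Phi(\xi)$ and take $p=z+r\xi$. By (2.11), every such cluster point equals $\xi$. Hence $(\xi_t,z_t)\to(\xi,z)$. Together with Step 2, this proves proto-differentiability and (2.5).

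*Step 4: the epi-derivatives.* Let $t_k\searrow0$ and $\xi_k\to\xi$. As $g$ is positively homogeneous and lsc,

$$\liminf_k f(t_k\xi_k)/t_k=\liminf_k g\big(F(t_k\xi_k)/t_k\big)\ge g(A\xi). \tag{2.12}$$

If $\xi\notin\Xi$, this and (2.8) give $\varphi_{t_k}(\xi_k)\to\infty$. If $\xi\in\Xi$, (2.9) gives $\liminf\varphi_{t_k}(\xi_k)\ge\varphi(\xi)$. In the latter case $\Phi(\xi)\ne\emptyset$, so Step 3 and (2.10) provide $\xi_t\to\xi$ with $\varphi_t(\xi_t)\to\varphi(\xi)$. This proves (2.4).

Finally, suppose $g(A\xi)<\infty$, and choose $v$ to maximize $\langle\cdot,\xi\rangle$ over $A^*P$. For this $v$ we have $\xi\in\Xi$, and the points $\xi_t$ just obtained satisfy

$$f(t\xi_t)/t=\langle v,\xi_t\rangle+\tfrac t2\varphi_t(\xi_t)\to\langle v,\xi\rangle=g(A\xi).$$

With (2.12) this proves (2.2), and (2.8) then gives the remaining descriptions of $\Xi$ in (2.3). Both epi-limits are proper, since they vanish at $0$ and never equal $-\infty$. $\square$

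The identity from which [2] obtains (2.5) now comes as a consequence.

**Corollary 1.** *In the setting of Theorem 1, (1.3) holds for every $v\in\partial f(x)$.*

**Proof.** The function $\psi$ is convex, so $z\in\partial(\frac12\varphi)(\xi)$ if and only if $\xi$ minimizes $\psi-\langle p,\cdot\rangle$ for $p=z+r\xi$. Step 3 shows that $p-r\xi'\in\Phi(\xi')$ has a solution $\xi'$, and by (2.11) any solution is the only minimizer. So $\xi$ is a minimizer if and only if $z\in\Phi(\xi)$. $\square$

The formulas for the two examples, which are Theorems 2–4 of [2], follow by substitution as they do there. For $\xi\in\Xi$, the cone $N_\Xi(\xi)$ consists of the vectors in the polar cone $\Xi^\circ$ that are orthogonal to $\xi$. A sum of vectors in $\Xi^\circ$ is orthogonal to $\xi$ only if each summand is.

**Theorem 2.** *In Example 1, fix any $x$ and let $I(x)=\{i\mid f_i(x)=f(x)\}$. Then*

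$$\partial f(x)=\operatorname{co}\{\nabla f_i(x)\mid i\in I(x)\},\qquad f'_x(\xi)=\max_{i\in I(x)}\langle\nabla f_i(x),\xi\rangle.$$

*For $v\in\partial f(x)$, formulas (2.4) and (2.5) hold with the Hessian $\sum_iy_i\nabla^2f_i(x)$ and*

$$\begin{aligned}Y(x,v)&=\big\{y\ge0\bigm| y_i=0\text{ for }i\notin I(x),\ \textstyle\sum_iy_i=1,\ \sum_iy_i\nabla f_i(x)=v\big\},\\ \Xi(x,v)&=\big\{\xi\bigm|\langle\nabla f_i(x)-v,\xi\rangle\le0\text{ for }i\in I(x)\big\}.\end{aligned}$$

*For $\xi\in\Xi(x,v)$, the convex cone $N_{\Xi(x,v)}(\xi)$ is generated by the vectors $\nabla f_i(x)-v$ with $i\in I(x)$ and $\langle\nabla f_i(x),\xi\rangle=f'_x(\xi)$.*

**Proof.** Apply Theorem 1, noting that $\partial g(F(x))$ is the face of the unit simplex supported on $I(x)$. The vectors $\nabla f_i(x)-v$ with $i\in I(x)$ generate $\Xi^\circ$. Since $f'_x(\xi)=\langle v,\xi\rangle$ on $\Xi$, those orthogonal to $\xi$ are the ones listed. $\square$

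**Theorem 3.** *In Example 2, let (1.2) hold at $x\in C$. Put $L(\cdot,y)=f_0+\sum_{i=1}^my_if_i$ and $M=\prod_{i=1}^mN_{I_i}(f_i(x))$. With $T_X$ and $T_{I_i}$ denoting tangent cones, let*

$$T=\{\xi\in T_X(x)\mid\langle\nabla f_i(x),\xi\rangle\in T_{I_i}(f_i(x)),\ i=1,\dots,m\}.$$

*Then $\partial f(x)=\{\nabla_xL(x,y)\mid y\in M\}+N_X(x)$ and $f'_x=\langle\nabla f_0(x),\cdot\rangle+\delta_T$. For $v\in\partial f(x)$ and $v_1=v-\nabla f_0(x)$, formulas (2.4) and (2.5) hold with the Hessian $\nabla^2_{xx}L(x,y)$ and*

$$Y(x,v)=\{y\in M\mid v-\nabla_xL(x,y)\in N_X(x)\},\qquad\Xi(x,v)=T\cap v_1^\perp.$$

*For $\xi\in\Xi(x,v)$,*

$$N_{\Xi(x,v)}(\xi)=\Big\{\textstyle\sum_{i=1}^my_i\nabla f_i(x)\Bigm|y\in M,\ y_i\langle\nabla f_i(x),\xi\rangle=0\text{ for all }i\Big\}+\big(N_X(x)\cap\xi^\perp\big)+\mathbb Rv_1.$$

**Proof.** Apply Theorem 1 with $\partial g(F(x))=\{1\}\times M\times N_X(x)$. The last component of a multiplier is determined by $y$ and $v$ and contributes nothing to the Hessian, so it can be dropped. The polyhedral cone $\partial f(x)-\nabla f_0(x)$ has polar $T$. Hence $\Xi=T\cap v_1^\perp$ and

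$$\Xi^\circ=\big\{\textstyle\sum_{i=1}^my_i\nabla f_i(x)\bigm|y\in M\big\}+N_X(x)+\mathbb Rv_1.$$

Requiring each summand to be orthogonal to $\xi$ gives the last formula. $\square$

## 3. Comparison with Other Proofs

The approach through epi-derivatives has two stages. The first proves (2.4) by constructing points along which the lower bound (2.9) is attained in the limit; see [3], [5, Theorem 13.14] and the streamlined treatment in [6]. Linear programming duality supplies a second-order correction to the ray $x+t\xi$, and an error bound moves the resulting parabola into $\operatorname{dom}f$. The second stage transfers the convergence from functions to subgradients. It uses [4] or [5, Theorem 13.40], which carry over to nonconvex settings Attouch's theorem on epi-convergence and the graphical convergence of subgradient mappings. One then calculates the subgradients of (2.4).

The closest earlier work is the direct treatment of normal cone mappings by Gfrerer and Outrata [8], Chieu and Hien [9], Gfrerer and Ye [10], and Gfrerer and Mordukhovich [11]. The inner limit in [11, Theorem 3.3], for instance, is obtained without Attouch's theorem. That proof still builds a feasible parabolic arc from duality and an error bound. It also constructs a path of multipliers, and then analyzes an auxiliary minimization problem by means of a second-order sufficient condition.

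In Section 2, neither an arc nor a path of multipliers is constructed, and no transfer theorem is invoked. Two observations replace them. The uniqueness statement (2.11) lets the outer limit control the auxiliary minimizers, which then need only be bounded. The second half of (2.10) says that the second-order quotients converge automatically along the graph of $\partial f$, so the same minimizers establish twice epi-differentiability. The constraint qualification enters only through the multiplier bound (2.7).

The contribution lies in this arrangement, and the individual devices are known:

- Step 1 is the penalty proof of the multiplier rule, in the manner of McShane [13] and [5, Theorem 6.14].
- The lower estimate (2.9) is standard in the theory begun in [3].
- The passage to convergent multipliers and a fixed active set in Step 2 is the usual way of computing outer limits; compare [7]–[10].
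- Parametrizing a graph by $z+r\xi$ goes back to Minty [14]. Proximal or projection problems are used for the present purpose in [5] and [11].
- Identifying a limit of difference quotients through uniqueness in a limiting problem is familiar from parametric programming; see Jittorntrum [15].

The comparison concerns Theorem 1 only. Several of the cited works cover more: piecewise linear-quadratic $g$ in [3]–[6], weaker constraint qualifications in [6] and [8]–[11], and nonpolyhedral constraints in [11]. We make no claim about those extensions.

An example from [2] shows what the minimization accomplishes. Let $f(x_1,x_2)=\max\{\frac12x_1^2,\,x_2,\,-x_2\}$, with $x=v=(0,0)$ and $\xi=(1,0)$. Theorem 2 gives $(\partial f)'_{x,v}(\xi)=\{1\}\times\mathbb R$. Suppose $tz_t\in\partial f(t\xi_t)$ and $z_t\to(1,s)$ with $s>0$. For small $t$ both components of $z_t$ are positive, so the first two functions must be active, and $t\xi_t$ lies on the parabola $x_2=\frac12x_1^2$. For $s<0$ it lies on $x_2=-\frac12x_1^2$. Curved paths are therefore unavoidable, and the right one depends on $z$ as well as on $\xi$. The minimizers in Step 3 follow it without its having to be identified.
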